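\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\inner}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\rule{6.5in}{2pt}\\The Value of Guessing in\\Randomized First Order Convex Optimization\\\rule[2mm]{6.5in}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}
We bound the probability that a randomized algorithm with too few first order queries minimizes a convex Lipschitz function on a Euclidean ball anyway. For $T$ queries, relative accuracy $\epsilon$ and dimension $d\to\infty$, the worst-case success probability is at most $(q+o(1))^d$, where $q=\epsilon\sqrt{(T+1)^{T+1}/T^T}$. An algorithm that alternates guesses with queries attains this base, up to a factor that tends to $1$ as $q\to0$. Consequently, when $\epsilon\to0$ and $d\gg\epsilon^{-2}\log(1/\epsilon)$, the number of queries needed with $\beta d$ bits of arbitrary advice is asymptotically between $1/e$ and $1$ times $4^{-\beta}/\epsilon^2$. The constant $1$, which a warm start achieves, is correct as $\beta\to0$. The constant $1/e$ is correct as $\beta\to\infty$, if the advice may depend on the algorithm's random seed.
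\end{abstract}

\section{Introduction}
We study what a randomized algorithm can achieve on the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^d:\norm{x}\le B} f(x)
\end{equation}
when it has too few queries to solve it reliably. Here $f$ is convex and $L$-Lipschitz in the Euclidean norm. A query at a feasible point $x$ returns $f(x)$ and a subgradient of norm at most $L$. The oracle is a fixed map, chosen together with $f$, and all oracles and algorithms are measurable. After at most $T$ queries the algorithm outputs a feasible point $\hat x$, and it \emph{succeeds} if $f(\hat x)\le f^*+\epsilon$. Our object of study is
\[
p(T,d,\epsilon)=\sup_{\text{algorithms}}\ \inf_{f,\ \text{oracle}}\ \Prob\left[f(\hat x)\le f^*+\epsilon\right].
\]
We write $\Lambda=L^2B^2/\epsilon^2$.

The subgradient method succeeds with certainty when $T+1\ge\Lambda$. Lower bounds of order $\Lambda$ go back to \citet{NY}, and for deterministic algorithms in high dimension the threshold $T+1\ge\Lambda$ is exact \cite{DT}. \citet{WS} gave a direct proof of an $\Omega(\Lambda)$ bound for randomized algorithms. It rests on the idea that guessing a useful direction is hard in high dimension, and it bounds the success probability by $\exp(-\Omega(d/\Lambda^4))$ for large $d$.

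Related constructions for parallel algorithms \cite{Nem94,DG,BJLLS} likewise give exponents of the form $d/\mathrm{poly}(\Lambda)$. \citet{BGP} and \citet{GKNS} need only $d=O(\Lambda)$. Their hard functions in this regime hide $O(\Lambda)$ signs, so a blind guess solves them with probability $2^{-O(\Lambda)}$ however large $d$ is. \citet{OG} give the order of the complexity in all dimensions, at success probability $2/3$. These results do not determine how much guessing is worth.

The obvious way to use a guess is to pick a random starting point and hope that it lies within $\epsilon\sqrt{T+1}/L$ of a minimizer, in which case the subgradient method succeeds. For $T+1<\Lambda$ this gives (Lemma~\ref{lem:guess})
\begin{equation}\label{eq:baseline}
\liminf_{d\to\infty}\ p(T,d,\epsilon)^{1/d}\ \ge\ \frac{\epsilon}{LB}\sqrt{T+1}.
\end{equation}
We show that this base can be improved by a factor approaching $\sqrt e$, and by no more. For $T\ge1$ let
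\begin{equation}\label{eq:cT}
c_T=\sqrt{\frac{(T+1)^{T+1}}{T^T}}=\Big(\max_{0\le\rho\le1}\rho\,(1-\rho^2)^{T/2}\Big)^{-1},
\qquad q=\frac{c_T\,\epsilon}{LB}.
\end{equation}
The maximum is attained at $\rho^2=1/(T+1)$, and $eT\le c_T^2\le e(T+1)$.

\begin{theorem}\label{thm:LB}
For all $L,B,\epsilon>0$ and all integers $1\le T<d$,
\[
p(T,d,\epsilon)\le\left(\frac{20\,d^4LB}{\epsilon}\right)^{T}q^{\,d}.
\]
The bound also holds if the oracle returns the whole subdifferential.
\end{theorem}

\begin{theorem}\label{thm:UB}
For every $\delta\in(0,1)$ there is a $q_0>0$, depending only on $\delta$, such that for all $L,B,\epsilon>0$ and $T,d\ge1$ with $q\le q_0$,
\[
p(T,d,\epsilon)\ge q_0\,\big((1-\delta)\,q\big)^{d}.
\]
\end{theorem}

For example, take the budget $T+1\le\Lambda/4$ considered in \cite{WS}. Then $q\le\sqrt e/2$, and Theorem~\ref{thm:LB} gives $p\le0.83^d$ once $d\ge C\Lambda\log\Lambda$, for an absolute constant $C$.

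Such small probabilities measure the value of side information. Give the algorithm $\lfloor\beta d\rfloor$ bits of \emph{advice}, which may depend in any way on $f$, the oracle and the algorithm's random seed. The advice could describe a starting point, step sizes or important directions, or it could name the best of $2^{\lfloor\beta d\rfloor}$ independent runs. Let $T_\beta$ be the least number of queries with which such an algorithm succeeds with probability at least $1/2$ on every instance.

\begin{theorem}\label{thm:advice}
Fix $\beta>0$, and let $\Lambda\to\infty$ and $d/(\Lambda\log\Lambda)\to\infty$. Then
\[
\Big(\frac1e-o(1)\Big)\,4^{-\beta}\,\frac{L^2B^2}{\epsilon^2}\ \le\ T_\beta\ \le\ \big(1+o(1)\big)\,4^{-\beta}\,\frac{L^2B^2}{\epsilon^2}.
\]
Moreover, let $\delta>0$. For all sufficiently large $\beta$, the constant $1$ on the right can be replaced by $1/e+\delta$. For all sufficiently small $\beta$, the constant $1/e$ on the left can be replaced by $1-\delta$.
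\end{theorem}

So in this regime no use of advice beats a warm start by more than a factor of $e$ in queries, and long advice gains that whole factor. The condition on $d$ is necessary up to the logarithm, because $o(\Lambda)$ queries suffice without advice when $d=o(\Lambda)$ \cite{OG}.

Theorems~\ref{thm:LB} and~\ref{thm:UB} come from the same trade-off. Our hard function is a known piecewise linear function, growing at rate at least $\rho$ in every direction, whose minimizer is moved to a random point. A small $\rho$ makes the target large and easy to guess. A large $\rho$ requires about $(1-\rho^2)^{-d/2}$ linear pieces, so that learning which piece is active reveals more. Balancing the two gives \eqref{eq:cT}. Our algorithm shows that every convex function faces this trade-off. Either the target is large, or most directions from the minimizer are steep at all larger scales. In the second case the algorithm guesses its way down through many scales and takes a few productive steps at each one.

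Several ingredients are borrowed. Covering a sphere by random caps is classical \cite{Rogers,Wyner}, and counting approximate minimizers by volume appears in the communication lower bound of \citet{TL}. The contraction factor $\sqrt{1-\rho^2}$ is familiar from subgradient methods for sharp minima \cite{Goffin}. Lemma~\ref{lem:approach} uses an anchored iteration in the spirit of \citet{Haugazeau} and handles the constraint as in \citet{Cutkosky}.

The construction also covers strongly convex functions, up to constant factors. There a factor of $2^{-d}$ in probability buys a factor of $2$ in queries, rather than $4$.

\begin{theorem}\label{thm:SC}
Let $p_\lambda$ be defined like $p$, for functions that are also $\lambda$-strongly convex. Fix $\epsilon>0$, $0<\lambda\le L/(2B)$ and $T\ge L^2/(\lambda B)^2$. Then
\[
\min\set{1,\frac{\lambda\epsilon T}{4L^2}}\le\liminf_{d\to\infty}p_\lambda(T,d,\epsilon)^{1/d}\le\limsup_{d\to\infty}p_\lambda(T,d,\epsilon)^{1/d}\le\frac{33\,\lambda\epsilon T}{L^2}.
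\]
\end{theorem}

Some restriction on $q$ is necessary in Theorem~\ref{thm:UB}: by Lemma~\ref{lem:threshold}, the success probability is still exponentially small at $q=1$. For intermediate $q$ we determine the base only to within the factor $\sqrt e$ between \eqref{eq:baseline} and Theorem~\ref{thm:LB}. The lower bounds of Theorem~\ref{thm:advice} apply in particular to advice that ignores the seed, but we do not know whether such advice attains $1/e$.

\section{Proof of Theorem \ref{thm:LB}}
By rescaling, we take $L=B=1$ from now on. Let $\Ball$ be the unit ball of $\R^d$, and let $\omega_n$ be the volume of the unit ball of $\R^n$. Since $\omega_n/\omega_{n-1}=\int_{-1}^1(1-s^2)^{(n-1)/2}ds$ and $1-|s|\le\sqrt{1-s^2}\le1$,
\begin{equation}\label{eq:omega}
2/n\le\omega_n/\omega_{n-1}\le2.
\end{equation}
Let $u$ be a unit vector and $\alpha\in[0,1)$. The cap $\set{v\in\Ball:\inner{v}{u}\ge\alpha}$ contains a cone of height $1-\alpha$ and base radius $\sqrt{1-\alpha^2}$. So for $v$ uniform in $\Ball$,
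\begin{equation}\label{eq:cap}
\Prob\left[\inner{v}{u}\ge\alpha\right]\ge\frac{1-\alpha}{2d}\,(1-\alpha^2)^{d/2}.
\end{equation}

We first choose the linear pieces. They are known to the algorithm.

\begin{lemma}\label{lem:cover}
Let $d\ge2$, $0<\rho\le1/\sqrt2$ and $N=\lfloor20d^3(1-\rho^2)^{-d/2}\rfloor$. There are $v_1,\dots,v_N\in\Ball$, any $d$ of which are linearly independent, such that $\max_i\inner{v_i}{z}\ge\rho\norm{z}$ for all $z\in\R^d$.
\end{lemma}
\begin{proof}
Draw the $v_i$ independently and uniformly from $\Ball$. Linear independence holds almost surely. Let $\alpha=\rho+\frac1{10d}$. Then $\alpha\le0.76$ and $1-\alpha^2\ge(1-\rho^2)(1-0.3/d)$. As $(1-0.3/d)^{d/2}\ge0.85$, the probability in \eqref{eq:cap} is at least $\frac{1}{10d}(1-\rho^2)^{d/2}$.

Take a $\frac1{10d}$-net of the unit sphere with at most $(21d)^d$ points. Since $N\ge19d^3(1-\rho^2)^{-d/2}$, the probability that some net point $u$ has $\max_i\inner{v_i}{u}<\alpha$ is at most $(21d\,e^{-1.9d})^d<1$. If there is no such net point, then $\max_i\inner{v_i}{z}\ge\alpha-\frac1{10d}=\rho$ for every unit vector $z$.
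\end{proof}

Fix these vectors, and for $a\in\R^d$ define
\begin{equation}\label{eq:fa}
f_a(x)=\max_{1\le i\le N}\inner{v_i}{x-a}.
\end{equation}
This function is convex and $1$-Lipschitz, with $f_a(a)=0$ and $f_a(x)\ge\rho\norm{x-a}$. We let the oracle return the value and all maximizing indices. These determine the subdifferential, and they also simulate the ordinary oracle that returns $v_i$ for the first maximizing index.

\begin{lemma}\label{lem:count}
Let $1\le T<d$ and $r>0$, and let $a$ be uniform in $\Ball$. The output $\hat x$ of any randomized algorithm making at most $T$ queries to $f_a$, anywhere in $\R^d$, satisfies
\[
\Prob\left[\norm{\hat x-a}\le r\right]\le\left(\frac{20d^4}{r}\right)^T\left(\frac{r}{(1-\rho^2)^{T/2}}\right)^d.
\]
\end{lemma}
\begin{proof}
By conditioning on the seed and padding, we may assume that the algorithm is deterministic and makes exactly $T$ queries. We take it to be defined on all sequences of answers, consistent or not.

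For $I=(i_1,\dots,i_T)\in\set{1,\dots,N}^T$, the \emph{$I$-run} is the run in which the $t$-th query $x_t$ is answered as if the maximum in \eqref{eq:fa} ranged only over $i_1,\dots,i_t$. Let $W_t$ be the span of $v_{i_1},\dots,v_{i_t}$. In the $I$-run, $x_t$ depends on $a$ only through the projection of $a$ onto $W_{t-1}$. Likewise the output $\hat x_I$ depends only on the projection onto $W_T$.

Call $a$ \emph{exceptional} if for some $I$, some $t\le T$ and some distinct $i,j\notin\set{i_1,\dots,i_{t-1}}$, the $I$-run has $\inner{v_i-v_j}{x_t-a}=0$. Since $t+1\le d$, linear independence gives $v_i-v_j\notin W_{t-1}$. Given the projection of $a$ onto $W_{t-1}$, this is therefore a nontrivial linear equation in the remaining component of $a$. By Fubini's theorem, the exceptional points form a null set.

If $a$ is not exceptional, then the true run is an $I$-run for some $I$. Indeed, suppose that $i_1,\dots,i_{t-1}$ reproduce the first $t-1$ answers. At most one maximizing index at $x_t$ lies outside $\set{i_1,\dots,i_{t-1}}$. Let $i_t$ be that index if it exists, and any maximizing index otherwise. Then the $t$-th answer is reproduced as well.

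Now fix $I$, and let $W\supseteq W_T$ be a subspace of dimension $T$. Once the projection of $a$ onto $W$ is fixed, so is $\hat x_I$. The condition $\norm{\hat x_I-a}\le r$ then confines the other component of $a$ to a $(d-T)$-dimensional ball of radius $r$. Using \eqref{eq:omega},
\[
\Prob\left[\norm{\hat x_I-a}\le r\right]\le\frac{\omega_T\,\omega_{d-T}}{\omega_d}\,r^{d-T}\le2^T(d/2)^T\,r^{d-T}.
\]
Summing over the $N^T$ sequences $I$ proves the lemma.
\end{proof}

Success on $f_a$ requires $\norm{\hat x-a}\le\epsilon/\rho$. Apply Lemma~\ref{lem:count} with $\rho=1/\sqrt{T+1}$ and $r=\epsilon/\rho\ge\epsilon$. By \eqref{eq:cT}, the success probability averaged over $a$ is at most $(20d^4/\epsilon)^T(c_T\epsilon)^d$. Every algorithm therefore obeys this bound for some fixed $a$, which proves Theorem~\ref{thm:LB}.

\section{Proof of Theorem \ref{thm:UB}}
Fix $f$, an oracle and a minimizer $x^*\in\Ball$. We use two deterministic routines.

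The first is the projected subgradient method, started at $x_0=z\in\Ball$ with step size $\eta=R/\sqrt{k+1}$. It computes the average $\hat x$ of $x_0,\dots,x_k$ with $k$ queries. (If $R=0$, it returns $z$.) Summing the usual inequality $2\eta(f(x_i)-f(y))\le\norm{x_i-y}^2-\norm{x_{i+1}-y}^2+\eta^2$ over $0\le i\le k$ gives
\begin{equation}\label{eq:subgradient}
f(\hat x)\le f(y)+\frac{R}{\sqrt{k+1}}\qquad\text{for all }y\in\Ball\text{ with }\norm{y-z}\le R.
\end{equation}

The second routine approaches $x^*$ while querying only near its starting point.

\begin{lemma}\label{lem:approach}
Given $z\in\Ball$, $\eta>0$ and $t\ge1$, one can compute with at most $t$ queries a point $y\in\R^d$ with the following property. If $f(x)\ge f^*+\eta$ for all $x\in\Ball$ with $\norm{x-z}\le\eta\sqrt{t-1}$, then
\[
\norm{y-x^*}^2\le\norm{z-x^*}^2-t\eta^2.
\]
\end{lemma}
\begin{proof}
For $x\in\R^d$, let $\bar x$ be its projection onto $\Ball$ and let $g$ be the subgradient returned at $\bar x$. If $x\in\Ball$, put $\tilde g(x)=g$. Otherwise put $\tilde g(x)=g+\max\set{0,-\inner{g}{\bar x}}\bar x$. In both cases $\norm{\tilde g(x)}\le1$, $\inner{\tilde g(x)}{x-\bar x}\ge0$ and $\inner{\tilde g(x)}{\bar x-x^*}\ge\inner{g}{\bar x-x^*}$. Hence
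\begin{equation}\label{eq:cut}
\inner{\tilde g(x)}{x-x^*}\ge f(\bar x)-f^*.
\end{equation}
Starting from $w_0=0$, compute for $i=0,\dots,t-1$
\[
w_i'=w_i-\eta\,\tilde g(z+w_i),\qquad w_{i+1}=\eta\sqrt{i+1}\ \frac{w_i'}{\norm{w_i'}},
\]
and return $y=z+w_t$. If some $w_i'$ vanishes, return $z$ instead.

Assume the hypothesis on $f$ and let $a=x^*-z$. We show by induction that $\inner{w_i}{a}\ge\norm{w_i}^2=i\eta^2$. This implies $\norm{w_i-a}^2\le\norm{a}^2-i\eta^2$, which for $i=t$ is the claim.

The case $i=0$ is immediate. For $i<t$, the projection of $z+w_i$ lies within $\norm{w_i}\le\eta\sqrt{t-1}$ of $z$. So \eqref{eq:cut} gives $\inner{\tilde g(z+w_i)}{w_i-a}\ge\eta$, and
\[
\norm{w_i'-a}^2\le\norm{w_i-a}^2-\eta^2\le\norm{a}^2-(i+1)\eta^2.
\]
Expanding the left side,
\[
2\inner{w_i'}{a}\ge\norm{w_i'}^2+(i+1)\eta^2\ge2\eta\sqrt{i+1}\,\norm{w_i'}.
\]
The first inequality shows that $w_i'\ne0$, and the second then gives $\inner{w_{i+1}}{a}\ge(i+1)\eta^2$.
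\end{proof}

We now alternate this routine with guesses. The next lemma shows that $m$ phases of $t$ queries act like $m$ single queries at accuracy $\gamma\sqrt t$.

\begin{lemma}\label{lem:phases}
For every integer $m\ge1$ and every $\delta\in(0,1)$ there is a $\kappa=\kappa(m,\delta)>0$ with the following property. Let $d,t\ge1$ and $k\ge0$ be integers, and let $0<\gamma\le\kappa/\sqrt t$. Then some algorithm with at most $mt+k$ queries achieves, on every instance,
\[
\Prob\left[f(\hat x)\le f^*+\gamma+\gamma\sqrt{\frac{t-1}{k+1}}\,\right]\ge\kappa\left((1-\delta)\,c_m\,\gamma\sqrt t\right)^d.
\]
\end{lemma}
\begin{proof}
Choose $\theta\in(0,1/4]$, with $1/\theta$ an integer, so small that
\begin{equation}\label{eq:theta}
\frac{(1-\theta)^{m+1}}{(1+\theta)\left(c_m^{-1}+(1+\theta)^{m+1}-1\right)}\ge(1-\delta)\,c_m.
\end{equation}
Put $\kappa=\theta^{m+2}$ and $\ell=\gamma\sqrt t\le\kappa$.

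\emph{The algorithm.} Draw $\rho$ uniformly from $\set{0,\theta,2\theta,\dots,1-\theta}$. Let $\sigma=\sqrt{1-\rho^2}$, $R_0=1$, $R_i=\sigma\theta^i$ for $i\ge1$, and $y_0=0$. For $i=1,\dots,m+1$ do the following.
\begin{enumerate}
\item Draw $z_i$ uniformly from the ball with center $y_{i-1}$ and radius $R_{i-1}+\theta^i$. If $z_i\notin\Ball$, stop and output $0$.
\item If $i\le m$, obtain $y_i$ from Lemma~\ref{lem:approach} with inputs $z_i$, $\eta_i=\rho\theta^i/\sqrt t$ and $t$. When $\rho=0$, take $y_i=z_i$ instead.
\end{enumerate}
Finally, run the subgradient method from $z_{m+1}$ with $k$ queries and $R=\gamma\sqrt{t-1}$. By \eqref{eq:subgradient}, the output has the required accuracy whenever $z_{m+1}$ lies in
\[
K=\set{x\in\Ball:\ \norm{x-y}\le\gamma\sqrt{t-1}\ \text{ for some }y\in\Ball\text{ with }f(y)\le f^*+\gamma}.
\]

\emph{The right value of $\rho$.} Let $D=\set{u\in\Ball:x^*+\theta u\in\Ball}$. By convexity, $x^*+sD\subseteq\Ball$ for $0\le s\le\theta$. If $\norm{v}\le1-\theta$ and $\inner{v}{x^*}\le0$, then $u=v-\theta x^*$ lies in $D$, because $\norm{u}\le1$ and $\norm{x^*+\theta u}^2\le(1-\theta^2)^2+\theta^2\le1$. Therefore
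\begin{equation}\label{eq:lens}
\vol D\ge\tfrac12(1-\theta)^d\omega_d.
\end{equation}
Define the sets of steep directions by $D_0=D$ and
\[
D_\rho=\set{u\in D:\ x^*+(\ell/\rho)\,u\notin K},\qquad\rho=\theta,2\theta,\dots,1.
\]
Since $f$ is $1$-Lipschitz and $\ell\le\gamma+\gamma\sqrt{t-1}$, every point of $\Ball$ within $\ell$ of $x^*$ lies in $K$. So $D_1$ is empty, and some $\rho\in\set{0,\theta,\dots,1-\theta}$ satisfies
\begin{equation}\label{eq:median}
\vol D_\rho\ge\tfrac12\vol D\qquad\text{and}\qquad\vol(D\setminus D_{\rho+\theta})\ge\tfrac12\vol D.
\end{equation}
The algorithm draws this $\rho$ with probability $\theta$, and we condition on that choice. Let $r=\ell/(\rho+\theta)\le\theta^{m+1}$, and define the events
\[
G_i=\set{z_i\in x^*+\theta^iD_\rho}\quad(1\le i\le m),\qquad G_{m+1}=\set{z_{m+1}\in x^*+r\,(D\setminus D_{\rho+\theta})}.
\]
Each $G_i$ implies $z_i\in\Ball$, and $G_{m+1}$ implies $z_{m+1}\in K$.

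\emph{A good guess is followed by progress.} We claim that $G_i$ implies $\norm{y_i-x^*}\le R_i$ for $i\le m$. This is clear if $\rho=0$. Otherwise write $z_i=x^*+\theta^iu$ with $u\in D_\rho$, and let
\[
\mu=\gamma/\eta_i=\ell/(\rho\theta^i)\le1.
\]
Suppose that some $x\in\Ball$ within $\eta_i\sqrt{t-1}$ of $z_i$ had $f(x)<f^*+\eta_i$. By convexity, $x^*+\mu(x-x^*)$ would be a point of $\Ball$ with value at most $f^*+\gamma$. It would lie within $\gamma\sqrt{t-1}$ of $x^*+\mu\theta^iu=x^*+(\ell/\rho)u$, contradicting $u\in D_\rho$. So Lemma~\ref{lem:approach} applies, and $\norm{y_i-x^*}^2\le\theta^{2i}-t\eta_i^2=R_i^2$.

\emph{The probability of guessing well.} We also have $\norm{y_0-x^*}\le R_0$. So after any history in which $G_1,\dots,G_{i-1}$ hold, the set defining $G_i$ lies inside the ball from which $z_i$ is drawn. By \eqref{eq:lens} and \eqref{eq:median},
\begin{align*}
\Prob\left[\,\bigcap_{i=1}^{m+1}G_i\ \middle|\ \rho\right]
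&\ge\frac1{4^{m+1}}\left((1-\theta)^{m+1}\,\frac{r}{R_m+\theta^{m+1}}\prod_{i=1}^m\frac{\theta^i}{R_{i-1}+\theta^i}\right)^d\\
&=\frac1{4^{m+1}}\left(\frac{(1-\theta)^{m+1}\,\ell}{(1+\theta)(\rho+\theta)(\sigma+\theta)^m}\right)^d,
\end{align*}
where we used $R_i+\theta^{i+1}=\theta^i(\sigma+\theta)$ for $i\ge1$. Expanding in powers of $\theta$, and using $\rho,\sigma\le1$ and \eqref{eq:cT},
\[
(\rho+\theta)(\sigma+\theta)^m\le\rho\sigma^m+(1+\theta)^{m+1}-1\le c_m^{-1}+(1+\theta)^{m+1}-1.
\]
The lemma now follows from \eqref{eq:theta} and $\theta/4^{m+1}\ge\kappa$.
\end{proof}

It remains to choose the parameters so that $m$ stays bounded as $T$ grows. Let $n=\lceil4/\delta\rceil$, $M=n^4+n^3$ and $q_0=\min_{1\le m\le M}\kappa(m,\delta/2)$. Suppose that $q=c_T\epsilon\le q_0$. In both cases below $\gamma\sqrt t\le\epsilon\sqrt T\le q_0$, so Lemma~\ref{lem:phases} applies with $\delta/2$ in place of $\delta$.

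If $T\le M$, take $m=T$, $t=1$, $k=0$ and $\gamma=\epsilon$. The lemma gives the required bound directly.

If $T>M$, take
\[
m=n^3,\qquad t=\left\lfloor\frac{T}{n^3+n^2}\right\rfloor\ge n,\qquad k=n^2t,\qquad\gamma=\frac{\epsilon}{1+1/n}.
\]
Then $mt+k\le T$, and the accuracy in the lemma is at most $\gamma(1+1/n)=\epsilon$. Also $T+1\le(t+1)(n^3+n^2)\le(1+1/n)^2mt$, so
\[
c_m\gamma\sqrt t\ \ge\ \gamma\sqrt{e\,mt}\ \ge\ \frac{\epsilon\sqrt{e(T+1)}}{(1+1/n)^2}\ \ge\ (1-\delta/2)\,q.
\]
Since $(1-\delta/2)^2\ge1-\delta$, Theorem~\ref{thm:UB} follows.

\section{Proof of Theorem \ref{thm:advice}}
We first record the probability of a single good guess. Together with \eqref{eq:subgradient}, it proves \eqref{eq:baseline}.

\begin{lemma}\label{lem:guess}
Let $s\in(0,1)$, and let $z$ be uniform in $\sqrt{1-s^2}\,\Ball$. Then $\Prob[\norm{z-x}\le s]\ge s^{d+2}/(4d)$ for every $x\in\Ball$.
\end{lemma}
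\begin{proof}
The volume of the intersection of two balls does not increase as their centers move apart, so we may assume $\norm{x}=1$. Write $z=\alpha v$ with $\alpha=\sqrt{1-s^2}$ and $v$ uniform in $\Ball$. If $\inner{v}{x}\ge\alpha$, then $\norm{z-x}^2\le1-\alpha^2=s^2$. Now apply \eqref{eq:cap} and $1-\alpha\ge s^2/2$.
\end{proof}

For short advice we need the success probability to be exponentially small all the way up to the deterministic threshold, at a rate that does not deteriorate with $T$. We use the function of \cite{WS} with its offsets removed. A union bound over the returned indices takes the place of the offsets.

\begin{lemma}\label{lem:threshold}
Let $\zeta\in(0,1)$, $T\ge1$, $d\ge2T$ and $\epsilon\sqrt{T+1}\le1-\zeta$. Then $p(T,d,\epsilon)\le(2T)^T\exp(-\zeta^3d/32)$.
\end{lemma}
\begin{proof}
Let $m=\lceil\zeta T\rceil$ and $k=T+m$, so that $k\le2T$ and $k\le(1+\zeta)(T+1)$. Draw a uniformly random orthonormal system $v_1,\dots,v_k$ and let $f(x)=\max_j\inner{v_j}{x}$. The oracle returns $v_j$ for the first maximizing index $j$. Evaluating $f$ at $-k^{-1/2}\sum_jv_j$ gives $f^*\le-1/\sqrt k\le-(1-\zeta/2)/\sqrt{T+1}$. So success requires
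\begin{equation}\label{eq:allnegative}
\inner{v_j}{\hat x}\le-\frac{\zeta}{2\sqrt{T+1}}\qquad\text{for all }j.
\end{equation}

As before, we may assume that the algorithm is deterministic and makes exactly $T$ queries. For $I\in\set{1,\dots,k}^T$, let $\hat x_I\in\Ball$ be its output when each query $x_t$ receives the answer $(\inner{v_{i_t}}{x_t},v_{i_t})$. The true output is one of the $\hat x_I$.

Fix $I$, choose a set $J$ of $m$ indices that do not occur in $I$, and let $u=m^{-1/2}\sum_{j\in J}v_j$. Given the vectors $v_j$ with $j\notin J$, the point $\hat x_I$ is fixed and $u$ is uniform on the unit sphere of a $(d-T)$-dimensional subspace. If $\hat x_I$ satisfies \eqref{eq:allnegative}, then $\inner{u}{\hat x_I}\le-\alpha$, where $\alpha=\frac{\zeta}{2}\sqrt{m/(T+1)}$ and so $\alpha^2\ge\zeta^3/8$.

A uniform unit vector in $\R^n$ has inner product at least $\alpha$ with a fixed unit vector with probability at most $e^{-n\alpha^2/2}$ \cite[Lemma 2.2]{Ball}. As $d-T\ge d/2$, each of the at most $(2T)^T$ sequences $I$ contributes at most $\exp(-\zeta^3d/32)$.
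\end{proof}

Let $b=\lfloor\beta d\rfloor$. Advice and success probability are related by
\begin{equation}\label{eq:advice}
T\ge T_\beta\ \Longrightarrow\ p(T,d,\epsilon)\ge2^{-b-1},
\qquad\quad
p(T,d,\epsilon)>2^{-b}\ \Longrightarrow\ T\ge T_\beta.
\end{equation}
For the first implication, replace the advice by uniformly random bits and stop after $T$ queries. For the second, let the seed consist of $2^b$ independent seeds, and let the advice point to a successful one. Such a seed exists with probability at least $1-1/e>1/2$.

In the regime of the theorem, every $1\le T=O(\Lambda)$ satisfies $T\log(20d^4/\epsilon)=o(d)$ and $T\log(2T)=o(d)$. Also $T_\beta\le\Lambda$, by \eqref{eq:subgradient}.

For the lower bounds, let $T=\max\set{T_\beta,1}$. Theorem~\ref{thm:LB} and \eqref{eq:advice} give
\[
e(T+1)\epsilon^2\ge q^2\ge(1-o(1))\,4^{-\beta},
\]
which is the lower bound with constant $1/e$. If $\beta\ln2<\zeta^3/32$, then Lemma~\ref{lem:threshold} and \eqref{eq:advice} eventually force $T+1>(1-\zeta)^2\Lambda$. Taking $\zeta$ small gives the statement for small $\beta$.

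For the upper bounds, first fix $s\in(2^{-\beta},1)$ and let $T=\lceil s^2\Lambda\rceil$. Lemma~\ref{lem:guess} and \eqref{eq:subgradient} give $p\ge s^{d+2}/(4d)$, which eventually exceeds $2^{-b}$. So $T_\beta\le\lceil s^2\Lambda\rceil$, and letting $s$ decrease to $2^{-\beta}$ gives the constant $1$.

Finally, fix $\zeta\in(0,1/2)$ and let $q_0$ be the constant of Theorem~\ref{thm:UB} for $\zeta$. Suppose $\beta$ is so large that $s=2^{-\beta}/(1-2\zeta)<q_0$, and let $T=\lceil s^2\Lambda/e\rceil$. Then $q\to s$, so eventually $p\ge q_0((1-\zeta)q)^d>2^{-b}$. Hence
\[
T_\beta\le\left(\frac{1}{e(1-2\zeta)^2}+o(1)\right)4^{-\beta}\Lambda.
\]
Taking $\zeta$ small gives the statement for large $\beta$.

\section{Proof of Theorem \ref{thm:SC}}
With $L=B=1$, the assumptions read $\lambda\le1/2$ and $T\ge1/\lambda^2\ge4$.

To bound $p_\lambda$ from above, let $\rho=1/\sqrt{T+1}$ and $s=\rho/(4\lambda)\le1/4$. Draw $a$ uniformly from $s\Ball$ and, with $f_a$ as in \eqref{eq:fa}, let
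\[
f(x)=\tfrac12f_a(x)+\tfrac\lambda2\norm{x}^2.
\]
This function is $\lambda$-strongly convex and $1$-Lipschitz on $\Ball$. It satisfies
\[
f(x)-f(a)\ge\tfrac\rho2\norm{x-a}+\lambda\inner{a}{x-a}\ge\tfrac\rho4\norm{x-a}.
\]
So success requires $\norm{\hat x/s-a/s}\le r$, where $r=4\epsilon/(\rho s)=16\lambda\epsilon(T+1)$. Since $f_a(x)=s\,f_{a/s}(x/s)$, one query to $f_{a/s}$ simulates one query to $f$. Lemma~\ref{lem:count} therefore gives
\[
\limsup_{d\to\infty}p_\lambda^{1/d}\le r\,(1+1/T)^{T/2}\le16\sqrt e\,\lambda\epsilon(T+1)\le33\,\lambda\epsilon T.
\]

To bound $p_\lambda$ from below, we place one guess in the middle of the run. Let $k=\lfloor T/2\rfloor$. With $k$ queries, the subgradient method for strongly convex functions finds $y\in\Ball$ with $f(y)-f^*\le2/(\lambda(k+1))$ \cite[Theorem 3.9]{Bubeck}. By strong convexity, $\norm{y-x^*}\le R$, where $R=2/(\lambda\sqrt{k+1})$.

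Fix any $0<s'<\min\set{1,\lambda\epsilon T/4}$, and note that $s'R\le\epsilon\sqrt{k+1}$. Lemma~\ref{lem:guess}, applied in the ball $y+R\Ball$, produces a point within $s'R$ of $x^*$ with probability at least $(s')^{d+2}/(4d)$. Projecting this point onto $\Ball$ does not increase its distance to $x^*$. By \eqref{eq:subgradient}, $k$ further queries then reach accuracy $\epsilon$. Thus $\liminf_{d\to\infty}p_\lambda^{1/d}\ge s'$ for every such $s'$, which proves the theorem.

{\footnotesize
\begin{thebibliography}{99}
\bibitem[Ball(1997)]{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem[Braun et~al.(2017)]{BGP} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Transactions on Information Theory}, 63, 2017.
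\bibitem[Bubeck(2015)]{Bubeck} S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\bibitem[Bubeck et~al.(2019)]{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
\bibitem[Cutkosky(2020)]{Cutkosky} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.
\bibitem[Diakonikolas and Guzm\'an(2019)]{DG} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. In \emph{COLT}, 2019.
\bibitem[Drori and Teboulle(2016)]{DT} Y.~Drori and M.~Teboulle. An optimal variant of Kelley's cutting-plane method. \emph{Mathematical Programming}, 160, 2016.
\bibitem[Garg et~al.(2021)]{GKNS} A.~Garg, R.~Kothari, P.~Netrapalli, and S.~Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. In \emph{ITCS}, 2021.
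\bibitem[Goffin(1977)]{Goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13, 1977.
\bibitem[Haugazeau(1968)]{Haugazeau} Y.~Haugazeau. \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}. Thesis, Universit\'e de Paris, 1968.
\bibitem[Nemirovski(1994)]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.
\bibitem[Nemirovski and Yudin(1983)]{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Obozov and Gasnikov(2026)]{OG} M.~Obozov and A.~Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem[Rogers(1963)]{Rogers} C.~A. Rogers. Covering a sphere with spheres. \emph{Mathematika}, 10, 1963.
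\bibitem[Tsitsiklis and Luo(1987)]{TL} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3, 1987.
\bibitem[Woodworth and Srebro(2017)]{WS} B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\bibitem[Wyner(1967)]{Wyner} A.~D. Wyner. Random packings and coverings of the unit $n$-sphere. \emph{Bell System Technical Journal}, 46, 1967.
\end{thebibliography}
}

\end{document}
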